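\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\def\endproof{$\ \ \Box$}

\newcommand{\reals}{{\mathbb R}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{theorem}[Th]{Theorem}
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{definition}[Th]{Definition}

\begin{document}
\title{A short route to the maximum entropy state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Martin's theorem that, for an observable
with values $a_1<\cdots<a_n$ and a prescribed mean strictly between
$a_1$ and $a_n$, the maximum entropy state is the least fixed point
of an explicit map which is Scott continuous in the Bayesian order.
\end{abstract}

\section{Introduction}

A loaded die is thrown many times, and all we are told is that the
throws average $4.5$. Many distributions fit this report. The same
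problem arises whenever a quantity with values $a_1<\cdots<a_n$ is
known only to have mean $E$, where $a_1<E<a_n$. Jaynes~\cite{jaynes}
proposed that among the distributions with this mean one should adopt
the one of largest entropy, the \emph{maximum entropy state}.

Martin~\cite{martin} found a domain theoretic description of this
state. He defined a map $\phi$ on distributions, and showed that it is
Scott continuous in the Bayesian order of Coecke and Martin~\cite{cm}
and that its least fixed point is the maximum entropy
state~\cite[Theorem 5.8]{martin}. His proof, the only one we know of,
passes through limits twice. For Scott continuity, he checks
monotonicity case by case and then appeals to the fact that directed
suprema in the Bayesian order are Euclidean limits. To identify the
least fixed point, he writes it as the supremum of an iteration and
evaluates that supremum with the help of the contraction principle.

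Here we prove the same theorem, for the same map, without either
passage. The observation which makes this possible is that $\phi$ sees
only the ratio of the two largest probabilities of a state, and that
an upper bound on this ratio says exactly that the state lies below one
of finitely many states supported on at most two outcomes.
Monotonicity and preservation of suprema both follow at once. As for
the fixed points, we list them: there are two, and the maximum entropy
state is the smaller. The only outside result we use, beyond elementary
calculus, is the description of the Bayesian order as a partial order
given by explicit inequalities.

\section{The Boltzmann states}

Throughout, $n\geq 2$, $a_1<\cdots<a_n$ and $a_1<E<a_n$. A
\emph{state} is an element of
\[\Delta^n=\Big\{x\in[0,1]^n:\sum_i x_i=1\Big\},\]
and the unit vectors $e_i$ are the \emph{pure} states. The mean and
the entropy of a state are
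\[\langle a|x\rangle=\sum_i a_ix_i\qquad\&\qquad
\sigma x=-\sum_i x_i\log x_i,\]
where terms with $x_i=0$ count as zero. For $t\in\reals$, define the
\emph{Boltzmann state} $g(t)$ and the error $f(t)$ in its mean by
\[g(t)_i=\frac{e^{ta_i}}{\sum_j e^{ta_j}}\qquad\&\qquad
f(t)=\langle a|g(t)\rangle-E.\]
The following lemma and its proof are classical;
see~\cite[Theorem 12.1.1]{ct} or~\cite[Proposition 2]{strimmer}.

\begin{lemma}\label{gibbs}
If $f(t)=0$, then $y=g(t)$ is the maximum entropy state: every state
$x\neq y$ with mean $E$ has $\sigma x<\sigma y$.
\end{lemma}
{\bf Proof}. Since $\log y_i$ is an affine function of $a_i$, its
average under $x$ equals its average under $y$, which is $-\sigma y$.
Hence
\[\sigma x-\sigma y=\sum_i x_i\log\frac{y_i}{x_i}<\sum_i(y_i-x_i)=0,\]
because $x_i\log(y_i/x_i)\leq y_i-x_i$, with equality only if
$x_i=y_i$.
\endproof

\section{Finding the multiplier}

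Martin's method for solving $f(t)=0$ is to iterate
\[I(t)=t-\frac{f(t)}{(a_n-a_1)^2}.\]
The maps $g$, $f$ and $I$ extend continuously to $[-\infty,\infty]$,
with $g(-\infty)=e_1$, $g(\infty)=e_n$ and, since $f$ is bounded,
$I(\pm\infty)=\pm\infty$.

\begin{lemma}\label{variance}
Both $f$ and $I$ are strictly increasing. The function $f$ has a
unique zero $t_0$, which is the only real fixed point of $I$ and has
the same sign as $I(0)$.
\end{lemma}
{\bf Proof}. We use the standard fact that $f'$ is a variance. For real
$t$ put $m=\langle a|g(t)\rangle\in(a_1,a_n)$. Then
$g'(t)_i=g(t)_i(a_i-m)$, so
\[f'(t)=\sum_i g(t)_i\,a_i(a_i-m)=\sum_i g(t)_i\,(a_i-m)^2.\]
This lies strictly between $0$ and $(a_n-a_1)^2$, so $f'>0$ and
$I'>0$. As $f$ increases from $a_1-E<0$ to $a_n-E>0$, it has exactly
one zero $t_0$. Both $t_0$ and $I(0)$ have the sign of $-f(0)$.
\endproof\newline

This is all the analysis the fixed point theorem needs. We pause to
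note that it also gives Martin's convergence
result~\cite[Lemma 4.1]{martin}.

\begin{proposition}\label{converge}
For every $t\in\reals$, we have $I^k(t)\rightarrow t_0$.
\end{proposition}
{\bf Proof}. If $t\leq t_0$, then $f(t)\leq 0$, so
$t\leq I(t)\leq I(t_0)=t_0$. If $t\geq t_0$, the inequalities are
reversed. The iterates are therefore monotone and bounded, and their
limit is a real fixed point of $I$.
\endproof

\section{From two outcomes to the least fixed point}

A nonempty subset of a poset is \emph{directed} if it contains an upper
bound for each of its finite subsets. A map between posets is
\emph{Scott continuous} if it is monotone and preserves the suprema
$\bigsqcup S$ of directed sets $S$. We write $x^*$ for the decreasing
rearrangement of a vector $x$.

\begin{definition}\label{order}\em
The \emph{Bayesian order} on $\Delta^n$ is given by $x\sqsubseteq y$
iff one and the same permutation of the coordinates takes $x$ to $x^*$
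and $y$ to $y^*$, and
\[x^*_i\,y^*_{i+1}\leq x^*_{i+1}\,y^*_i\qquad(1\leq i<n).\]
\end{definition}

This is the symmetric formulation of Coecke and Martin~\cite{cm}. They
prove that it agrees with their inductive definition, and that it is a
partial order in which directed sets have suprema and
$\bot=(1/n,\ldots,1/n)$ is least. For each $z$, the set
$\{x:x\sqsubseteq z\}$ is Euclidean closed, being a finite union of
sets defined by weak linear inequalities.

Now measure the lead of the likeliest outcome over the next by
\[\ell(x)=\log(x^*_1/x^*_2)\in[0,\infty],\]
so that $\ell(x)=\infty$ exactly when $x$ is pure.

\begin{lemma}\label{two}
Let $\tau\in[0,\infty]$. A state $x$ has $\ell(x)\leq\tau$ iff it lies
below some rearrangement of the state
\[u=\frac{1}{1+e^{-\tau}}\,(1,e^{-\tau},0,\ldots,0).\]
\end{lemma}
{\bf Proof}. By Definition~\ref{order}, $x$ lies below a rearrangement
of $u$ iff $x^*_iu_{i+1}\leq x^*_{i+1}u_i$ for all $i<n$. For
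$i\geq 2$ the left side is zero, and for $i=1$ the inequality reads
$e^{-\tau}x^*_1\leq x^*_2$.
\endproof

\begin{definition}\em
Martin's map $\phi:\Delta^n\rightarrow\Delta^n$ is
$\phi(x)=g(I(\lambda x))$, where
\[\lambda x=\frac{\ell(x)}{c}\qquad\&\qquad
c=\left\{\begin{array}{ll}
a_n-a_{n-1}&\mbox{if }I(0)>0,\\
a_1-a_2&\mbox{otherwise.}
\end{array}\right.\]
\end{definition}

\begin{theorem}[Martin]\label{main}
Let $a_1<\cdots<a_n$ and $a_1<E<a_n$. Then $\phi$ is Scott continuous
in the Bayesian order and has the maximum entropy state as its least
fixed point.
\end{theorem}
{\bf Proof}. For $s\in[0,\infty]$ put $h(s)=g(s/c)$ and
$J(s)=c\,I(s/c)$. Whatever the sign of $c$, the map $J$ is increasing
and $J(0)=c\,I(0)\geq 0$. Thus $\phi$ is the composite
\[\Delta^n\stackrel{\ell}{\longrightarrow}[0,\infty]
\stackrel{J}{\longrightarrow}[0,\infty]
\stackrel{h}{\longrightarrow}\Delta^n.\]
The permutation which sorts the vector $b=a/c$ sorts every $h(s)$, and
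\[h(s)^*_i/h(s)^*_{i+1}=e^{s(b^*_i-b^*_{i+1})}\quad(s<\infty),
\qquad h(\infty)^*=(1,0,\ldots,0).\]
These ratios grow with $s$, so $h$ is monotone on $[0,\infty]$. The
choice of $c$ makes $b^*_1-b^*_2=1$, so $\ell(h(s))=s$.

\medskip
\noindent\emph{Fixed points.} Any fixed point of $\phi$ has the form
$h(s)$. Since $\phi(h(s))=h(J(s))$ and $h$ is injective, $h(s)$ is
fixed iff $J(s)=s$. By Lemma~\ref{variance}, the solutions are
$s=ct_0\geq 0$ and $s=\infty$. So $\phi$ has exactly two fixed points,
\[g(t_0)=h(ct_0)\sqsubseteq h(\infty),\]
and the smaller is the maximum entropy state by Lemma~\ref{gibbs}.

\medskip
\noindent\emph{Scott continuity.} Fix a state $z$. As $h\circ J$ is
monotone and Euclidean continuous, $\{s:h(J(s))\sqsubseteq z\}$ is
a closed initial segment of $[0,\infty]$: it is empty or of the form
$[0,\tau]$. By Lemma~\ref{two}, there is then a \emph{finite} set
$U_z$ of states such that, for all $x\in\Delta^n$,
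\[\phi(x)\sqsubseteq z\ \Leftrightarrow\
(\exists v\in U_z)\ x\sqsubseteq v.\]
Taking $z=\phi(y)$, we see that $x\sqsubseteq y$ implies
$\phi(x)\sqsubseteq\phi(y)$.

Now let $S$ be directed and let $z$ be an upper bound of $\phi(S)$, so
that each element of $S$ is below a member of $U_z$. A single
$v\in U_z$ must bound all of $S$. Otherwise we could pick, for each
$v$, an element of $S$ not below $v$, and an upper bound in $S$ of
these finitely many elements would be below no member of $U_z$. Hence
$\bigsqcup S\sqsubseteq v$, which gives
$\phi(\bigsqcup S)\sqsubseteq z$. With monotonicity, this says that
$\phi(\bigsqcup S)=\bigsqcup\phi(S)$.
\endproof\newline

The proof never iterates $\phi$, but the algorithm is easily recovered.
From $\ell(h(s))=s$ we get $\phi^k(x)=g(I^k(\lambda x))$ for
$k\geq 1$. By Proposition~\ref{converge}, $\phi^k(x)$ therefore
converges to the maximum entropy state for every $x$ that is not pure,
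and in particular for $x=\bot$. Every pure state is sent to the other
fixed point $h(\infty)$.

\section{Odds and ends}

Theorem~\ref{main}, Proposition~\ref{converge}, the maps $I$ and
$\phi$, and the bound $0<f'<(a_n-a_1)^2$ are Martin's. Our identity
$\ell(h(s))=s$ is a form of his $\lambda(\phi x)=I(\lambda x)$. The
arguments for Lemmas~\ref{gibbs} and~\ref{variance} are textbook
material on exponential families~\cite{ct,strimmer}, and the
monotonicity of $h$ is their familiar monotone likelihood ratio
property. The last paragraph of the main proof is the standard reason
why a finite union of principal ideals is Scott closed; see~\cite{aj}
for the Scott topology. What we have not seen elsewhere is the proof
of Scott continuity through Lemma~\ref{two}, and the use of the
factorization $h\circ J\circ\ell$ to list the fixed points.

These two steps remove the following ingredients of the original proof.
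\begin{enumerate}
\item[(i)] Nothing needs to be known about how directed suprema in
$\Delta^n$ are computed. The original proof takes for granted that
they are Euclidean limits, so that monotone continuous maps are Scott
continuous. A general treatment of that step is
in~\cite[Section 1.3]{wetering}.

\item[(ii)] There is no separate monotonicity argument for pure states
or for the two signs of the multiplier. The monotonicity of $\ell$,
which is the content of a lemma stated without proof
in~\cite[Lemma 5.7]{martin}, is a consequence of Lemma~\ref{two}.

\item[(iii)] Neither the contraction principle nor the least fixed
point theorem of domain theory is used, and Theorem~\ref{main} does
not depend on the convergence of any iteration.
\end{enumerate}

\end{document}
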